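# A Short Proof Of The Stochastic Expansion Of Empirical Likelihood Weighted Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wang and Peng on empirical likelihood (EL)-weighted estimators of linear functionals, where the constraints may be estimated and their number may grow with the sample size. The weights are applied to a regression residual, so the Lagrange multiplier has only to be bounded and is never expanded. One argument covers all four versions of the theorem, under weaker rate conditions. We also discuss structural equation models, where the expansion stated for residual-based constraints needs a correction.

## 1. Introduction

A structural equation model (SEM) prescribes the covariance matrix of a random vector $Z$ up to a finite-dimensional parameter. It is fitted by matching that matrix to the sample covariance matrix $\mathbb S_n$ of observations $Z_1,\dots,Z_n$. Side information of the form $E\,\mathbf g(Z)=0$ can be brought into the fit by replacing $\mathbb S_n$ with

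$$
\hat{\mathbb S}_n=\sum_{j=1}^n\hat\pi_j(Z_j-\bar Z)(Z_j-\bar Z)^\top, \tag{1.1}
$$

where the $\hat\pi_j$ are EL weights under which $\mathbf g$, or an estimate of it, has mean zero.

The main result of Wang and Peng (2023) [12] describes such weighted averages. Up to $o_p(n^{-1/2})$, weighting subtracts from the integrand its projection onto the span of the constraints. The general version is their Theorem 2.4, and their Theorems 2.1–2.3 treat known constraints or a fixed number of them. Their companion paper [13] applies the result to further models.

EL weights for vector constraints go back to Owen (1990) [8]. For a fixed number of known constraints, the weighted estimator was studied by Chen and Qin (1993) [2] and Qin and Lawless (1994) [11]. Its equivalence to a regression estimator is familiar from survey calibration, see Deville and Särndal (1992) [3], and from simulation, see Glynn and Szechtman (2002) [5]. Growing numbers of constraints were considered by Donald, Imbens and Newey (2003) [4], Hjort, McKeague and Van Keilegom (2009) [6], Peng and Schick (2013) [9], and Chan, Yam and Zhang (2016) [1]. Portier and Segers (2019) [10] treated least squares weights with a growing number of known control variates.

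The only proof of the general theorem known to us is the one in [12]. It starts from Lemma 5.2 of [9], which rests on a convex hull argument and Owen's existence theorem. It then expands the weights to third order, linearizes the multiplier using empirical fourth moments, and perturbs the inverse of a random matrix. The resulting intermediate theorem is specialized four times, with an appeal to martingale convergence.

None of these steps is used here. The weights annihilate the constraints exactly, so the integrand can be replaced by its regression residual before any approximation is made. The residual is nearly orthogonal to the constraints, and one elementary inequality shows that reweighting hardly changes its average.

The individual devices are not new. Passing to the residual is standard for calibration and control variates [3, 10]. The bound on the multiplier is essentially Owen's [8], maximizing the dual criterion over a small ball follows Newey and Smith (2004) [7], and the deterministic formulation follows [9]. Our contribution is to combine them into a short proof of the full theorem. We also prove an identity of Gram matrices, (4.4) below, which is used tacitly in [12].

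Section 2 states the results, and Section 3 discusses SEM. The complete proof of the main theorem is in Section 4 and does not depend on Section 3.

## 2. The main results

Let $Z,Z_1,\dots,Z_n$ be independent with law $Q$. We estimate $\theta=\int\psi\,dQ$, where $\psi$ is square-integrable with values in $\mathbb R^d$. The number $m=m_n$ of constraints is either constant or tends to infinity. The side information has the following form.

**(C)** The functions $u_1,u_2,\dots\in L_2(Q)$ have mean zero. With $\mathbf u_n=(u_1,\dots,u_m)^\top$, the matrices $W_n=\int\mathbf u_n\mathbf u_n^\top dQ$ are *regular*: their eigenvalues are bounded away from $0$ and $\infty$ uniformly in $n$.

If $m$ is constant, the list stops at $u_m$ and regular means nonsingular.

Let $\hat{\mathbf u}_n$ be an estimator of $\mathbf u_n$, which may depend on the whole sample. The EL-weighted estimator is

$$
\hat\theta_n=\sum_{j=1}^n\hat\pi_j\psi(Z_j),\qquad
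\hat\pi_j=\frac1n\,\frac1{1+\zeta^\top\hat{\mathbf u}_n(Z_j)}, \tag{2.1}
$$

where $\zeta$ is determined by

$$
\sum_{j=1}^n\hat\pi_j\hat{\mathbf u}_n(Z_j)=0,\qquad \hat\pi_1,\dots,\hat\pi_n>0. \tag{2.2}
$$

If there is no such $\zeta$, we use equal weights.

A bar denotes an average over $j=1,\dots,n$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_o$ for the spectral norm, and $\|f\|_n=\big(\overline{\|f\|^2}\big)^{1/2}$ for the empirical $L_2$ norm.

Let $v_1,v_2,\dots$ be a second list of mean-zero functions in $L_2(Q)$, of the same length as the first, with closed linear span $[\mathbf v_\infty]$. Put $\mathbf v_n=(v_1,\dots,v_m)^\top$, and let $\varphi=\Pi(\psi\,|\,[\mathbf v_\infty])$ be the coordinatewise orthogonal projection of $\psi$. Consider the following conditions.

- **(A1)** $\max_j\|\hat{\mathbf u}_n(Z_j)\|=o_p(m^{-1}n^{1/2})$.
- **(A2)** $|\hat W_n-W_n|_o=o_p(m^{-1/2})$, where $\hat W_n=\overline{\hat{\mathbf u}_n\hat{\mathbf u}_n^\top}$.
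- **(A3)** $\big\|\overline{\psi\otimes\hat{\mathbf u}_n}-E\,\overline{\psi\otimes\hat{\mathbf u}_n}\big\|=o_p(m^{-1/2})$.
- **(A4)** $E\|\hat{\mathbf u}_n-\mathbf v_n\|_n^2=o(m^{-1})$.
- **(A5)** $\big\|\overline{\hat{\mathbf u}_n-\mathbf v_n}\big\|=o_p(n^{-1/2})$.

**Theorem 2.1.** *Assume (C) and (A1)–(A5). Then (2.2) has exactly one solution with probability tending to one, and*

$$
\hat\theta_n=\bar\psi-\bar\varphi+o_p(n^{-1/2}). \tag{2.3}
$$

*Consequently $\sqrt n(\hat\theta_n-\theta)\Longrightarrow\mathcal N\big(0,\operatorname{Var}\psi(Z)-\operatorname{Var}\varphi(Z)\big)$.*

**Remark 2.1.** Theorem 2.1 contains all four theorems of [12, Section 2].

- Their Theorem 2.4 assumes (A3) and (A4) as stated. It assumes (A1), (A2) and (A5) with the stronger rates $m^{-3/2}n^{1/2}$, $m^{-1}$ and $(mn)^{-1/2}$. It also bounds $W_n^{-1/2}\int\mathbf v_n\mathbf v_n^\top dQ\,W_n^{-1/2}$, which by (4.4) is automatically the identity. Their notation $[\mathbf v_\infty]$ presupposes, as we do, that the $\mathbf v_n$ are initial segments of one list.
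- Their Theorem 2.3 follows on taking $\hat{\mathbf u}_n=\mathbf v_n=\mathbf u_n$.
- Their Theorem 2.2 is the case of constant $m$.
- Their Theorem 2.1 has constant $m$ and $\hat{\mathbf u}_n=\mathbf v_n=\mathbf u$. Then (A4) and (A5) are trivial, and (A2) and (A3) follow from the law of large numbers. Condition (A1) holds because $nQ(\|\mathbf u\|>\delta\sqrt n)\to0$ for each $\delta>0$, by square-integrability.

For known, uniformly bounded constraints satisfying (C), Chebyshev's inequality shows that our conditions hold when $m^3/n\to0$. Those of [12] require $m^4/n\to0$.

A small change in the proof removes the only condition that involves $\psi$. This is not needed for Remark 2.1.

**Theorem 2.2.** *Theorem 2.1 remains true if (A3) is dropped and (A4) is weakened to $\|\hat{\mathbf u}_n-\mathbf v_n\|_n=o_p(m^{-1/2})$.*

## 3. The asymptotic properties of EL-weighted estimators in SEM

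Let $Z$ be a random vector with mean $\mu$, covariance matrix $\Sigma$ and finite fourth moments. Write $\operatorname{vecs}$ for the vector of upper triangular entries of a matrix, and put

$$
s_n=\operatorname{vecs}\mathbb S_n,\qquad \hat s_n=\operatorname{vecs}\hat{\mathbb S}_n,\qquad \sigma=\operatorname{vecs}\Sigma,\qquad
\mathbf w(z)=\operatorname{vecs}\big((z-\mu)(z-\mu)^\top\big)-\sigma .
$$

If $\sum_j\hat\pi_j(Z_j-\mu)=o_p(1)$, then multiplying out (1.1) gives

$$
\hat s_n-\sigma=\sum_{j=1}^n\hat\pi_j\mathbf w(Z_j)+o_p(n^{-1/2}). \tag{3.1}
$$

Under the conditions of Theorem 2.2, $\sqrt n(\hat s_n-\sigma)$ is therefore asymptotically normal with covariance matrix $\operatorname{Var}\mathbf w-\operatorname{Var}\Pi(\mathbf w\,|\,[\mathbf v_\infty])$. The delta method carries this over to any fitted parameter that is a differentiable function of $\hat s_n$.

### 3.1. Side information and an example

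Suppose that $Z=(Y^\top,X^\top)^\top$ and that a scalar structural error $\varepsilon$ is independent of $X$. Let $F$ and $G$ be the distribution functions of $\varepsilon$ and $X$. Let $F_n$ and $G_n$ be the empirical distribution functions of the residuals $\hat\varepsilon_j$ and of the $X_j$. With $\Phi_k(t)=\sqrt2(\cos\pi t,\dots,\cos k\pi t)^\top$, the $m=k^2$ constraints used in [12] and their estimates are

$$
\mathbf g(Z)=\Phi_k(F(\varepsilon))\otimes\Phi_k(G(X)),\qquad
\hat{\mathbf g}(Z_j)=\Phi_k(F_n(\hat\varepsilon_j))\otimes\Phi_k(G_n(X_j)).
$$

Theorem 3.2 of [12] is presented as an application of the main theorem to these constraints. For $k\to\infty$ and $k^{12}/n\to0$ it asserts

$$
\hat s_n=s_n-E(\mathbf w\mathbf v^\top)(\operatorname{Var}\mathbf v)^{-1}\bar{\mathbf v}+o_p(n^{-1/2}). \tag{3.2}
$$

We take $\mathbf v=\mathbf g+2(\mathbf h_{1,A}+\mathbf h_{1,B})$, the function defined just before that theorem and used in its proof. By independence, the terms $\mathbf h_{1,A}$ and $\mathbf h_{1,B}$ contain the factors $E\Phi_k(G(X))$ and $E\Phi_k(F(\varepsilon))$, respectively. The expansion (3.2) does not hold in general.

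**Example 1.** Let $Y=\gamma X+\varepsilon$, where $X$ is uniform on $[-1,1]$ and $\varepsilon$ has density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The covariance model is saturated, so the residuals use the least squares slope.

The assumptions of [12, Theorem 3.2] hold if the bounds in their condition (L) and Remark 3.2 are read in probability. (Read almost surely, the latter would make $\sqrt n\sup|G_n-G|$ bounded, contrary to the law of the iterated logarithm.)

Both factors above vanish, so $\mathbf v=\mathbf g$. The cosines are complete among mean-zero functions on $[0,1]$, so the projection of $\mathbf w_{xy}-\gamma\mathbf w_{xx}=X\varepsilon$ onto the span of $\mathbf g$ tends to $X\varepsilon$. Hence (3.2) would give $\hat\gamma-\gamma=o_p(n^{-1/2})$ for $\hat\gamma=\hat{\mathbb S}_{n,xy}/\hat{\mathbb S}_{n,xx}$.

Adding $hX$ to $Y$ leaves the residuals and weights unchanged and adds $h$ to $\hat\gamma$. Thus the law of $\hat\gamma-\gamma$ does not depend on $\gamma$. The test $\mathbf 1[\hat\gamma>n^{-1/2}/2]$ would then separate $\gamma=0$ from $\gamma=n^{-1/2}$ with both error probabilities tending to zero. This is impossible: since $\int((\sqrt f)')^2=\pi^2/4$, the Hellinger affinity of the two sample laws is at least $(1-\pi^2/(8n))^n$, which has a positive limit.

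### 3.2. The asymptotic properties

A valid expansion is obtained by keeping the average of the estimated constraints. It needs neither strong approximations nor U-statistics. We do not claim a limit law for these constraints.

**Theorem 3.1.** *In the setting of Section 3.1, suppose that $\varepsilon$ has a bounded density, that the matrices $E\,\Phi_k(G(X))\Phi_k(G(X))^\top$ are regular, and that $\|\hat\varepsilon-\varepsilon\|_n=O_p(n^{-1/2})$. If $k^{10}/n\to0$, then*

$$
\hat s_n=s_n-E(\mathbf w\mathbf g^\top)(\operatorname{Var}\mathbf g)^{-1}\,\overline{\hat{\mathbf g}}+o_p(n^{-1/2}).
$$

*Proof.* We have $\|F(\hat\varepsilon)-F(\varepsilon)\|_n=O_p(n^{-1/2})$. The $F(\varepsilon_j)$ form a uniform sample, and sorting two vectors does not increase their distance. Hence

$$
\frac1n\sum_{i=1}^n\big(F(\hat\varepsilon_{(i)})-i/n\big)^2=O_p(n^{-1}).
$$

The same sum with $F_n$ in place of $F$ is at most four times as large: apply $\sum_{i=0}^{\ell-1}i^2\le4\sum_{i=0}^{\ell-1}(i-c)^2$, valid for all real $c$, to each block of $\ell$ tied residuals. Therefore $\|F_n(\hat\varepsilon)-F(\varepsilon)\|_n=O_p(n^{-1/2})$. Conditioning on $X_j$ gives $E(G_n(X_j)-G(X_j))^2\le2/n$. Since $\|\Phi_k\|\le\sqrt{2k}$ and $\|\Phi_k'\|\le\sqrt2\pi k^{3/2}$, we obtain

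$$
\|\hat{\mathbf g}-\mathbf g\|_n=O_p(\delta_n),\qquad\delta_n=k^2n^{-1/2}.
$$

By independence, $E\mathbf g=0$ and $W=\operatorname{Var}\mathbf g$ is regular. Let $\psi\in L_2(Q)$ be real-valued. As $\|\mathbf g\|\le2k$, Chebyshev's inequality puts $\bar{\mathbf g}$, $\overline{\psi\mathbf g}$ and $\overline{\mathbf g\mathbf g^\top}$ within $O_p(\delta_n)$ of their means. By the Cauchy–Schwarz inequality, replacing $\mathbf g$ with $\hat{\mathbf g}$ moves these averages by $O_p(\delta_n)$, the last in spectral norm.

The vector $b=W^{-1}E(\psi\mathbf g)$ is bounded by Bessel's inequality. So $r=\psi-b^\top\hat{\mathbf g}$ satisfies $\|r\|_n=O_p(1)$ and $\|\overline{r\hat{\mathbf g}}\|=O_p(\delta_n)$. Since $\|\hat{\mathbf g}\|\le2k$ and $k\delta_n\to0$, Lemma 4.1 below applies with probability tending to one and gives

$$
\sum_j\hat\pi_j\psi(Z_j)=\bar\psi-b^\top\overline{\hat{\mathbf g}}+O_p(k\delta_n^2),\qquad k\delta_n^2=o(n^{-1/2}).
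$$

Apply this to the coordinates of $z-\mu$ and of $\mathbf w$, and use (3.1). ∎

## 4. Proofs

We begin with an inequality for nonrandom vectors. Let $x_1,\dots,x_n\in\mathbb R^m$, and let $\lambda>0$ be a lower bound for the eigenvalues of $\overline{xx^\top}$. Put

$$
x_*=\max_j\|x_j\|,\qquad \rho=\frac{3\|\bar x\|}{2\lambda}.
$$

**Lemma 4.1.** *If $2\rho x_*<1$, there is exactly one $\zeta$ for which the numbers $\omega_j=1/(1+\zeta^\top x_j)$ are positive and satisfy $\overline{\omega x}=0$. Moreover $\bar\omega=1$, and for all real $r_1,\dots,r_n$,*

$$
|\overline{\omega r}-\bar r|\le\rho\,\|\overline{rx}\|+2\sqrt\lambda\,\rho^2x_*\|r\|_n. \tag{4.1}
$$

*Proof.* Write $t_j=\zeta^\top x_j$, so that

$$
\omega_j=1-\omega_jt_j=1-t_j+\omega_jt_j^2. \tag{4.2}
$$

On the convex set where all $1+t_j>0$, the function $L(\zeta)=\overline{\log(1+t)}$ is strictly concave with gradient $\overline{\omega x}$. This gives uniqueness.

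Let $\zeta$ maximize $L$ over the ball $\|\zeta\|\le1/(2x_*)$, on which $2/3\le\omega_j\le2$. The derivative of $s\mapsto L(s\zeta)$ at $s=1$ is then nonnegative, and it equals $\overline{\omega t}=\bar t-\overline{\omega t^2}$. Hence

$$
\lambda\|\zeta\|^2\le\overline{t^2}\le\tfrac32\,\overline{\omega t^2}\le\tfrac32\,\bar t\le\lambda\rho\|\zeta\|. \tag{4.3}
$$

Thus $\|\zeta\|\le\rho$ and $\|t\|_n\le\sqrt\lambda\,\rho$. In particular $\zeta$ is interior to the ball, so $\overline{\omega x}=0$. Now (4.2) gives $\bar\omega=1$ and

$$
\overline{\omega r}-\bar r=-\zeta^\top\overline{rx}+\overline{(\omega t)\,t\,r}.
$$

Since $|\omega_jt_j|\le2\rho x_*$, the Cauchy–Schwarz inequality yields (4.1). ∎

**Proof of Theorem 2.1.** It suffices to prove (2.3) for each coordinate, so let $\psi$ be real-valued. Put $x_j=\hat{\mathbf u}_n(Z_j)$.

*Step 1: the projection.* Fix $k$ and $l$. By (A2), the $(k,l)$ entry of $\hat W_n$ tends in probability to $\int u_ku_l\,dQ$. Since $\|x-\mathbf v_n\|_n=o_p(1)$ by (A4), the Cauchy–Schwarz inequality shows that this entry is also $\overline{v_kv_l}+o_p(1)$, which tends to $\int v_kv_l\,dQ$. The two limits must agree, so

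$$
W_n=\int\mathbf v_n\mathbf v_n^\top dQ\qquad\text{for every }n. \tag{4.4}
$$

Let $b=W_n^{-1}\int\psi\mathbf v_n\,dQ$. By (4.4), $\varphi_n=b^\top\mathbf v_n$ is the projection of $\psi$ onto the span of $v_1,\dots,v_m$. Hence $\varphi_n\to\varphi$ in $L_2(Q)$. Also $b^\top W_nb\le\int\psi^2dQ$, so $\|b\|=O(1)$. Because the $v_k$ have mean zero,

$$
nE(\bar\varphi_n-\bar\varphi)^2=\int(\varphi_n-\varphi)^2dQ\to0,\qquad
nE\|\bar{\mathbf v}_n\|^2=\operatorname{trace}W_n=O(m).
$$

With (A5), these give

$$
b^\top\bar x=\bar\varphi+o_p(n^{-1/2}),\qquad\|\bar x\|=O_p\big(\sqrt{m/n}\big). \tag{4.5}
$$

*Step 2: the residual.* Put $r_j=\psi(Z_j)-b^\top x_j$. Then $\|r\|_n\le\|\psi\|_n+(b^\top\hat W_nb)^{1/2}=O_p(1)$. By the definition of $b$,

$$
\overline{rx}=\big(\overline{\psi x}-E\,\overline{\psi x}\big)+E\,\overline{\psi(x-\mathbf v_n)}-(\hat W_n-W_n)b=o_p(m^{-1/2}). \tag{4.6}
$$

The first term is bounded by (A3), the second by (A4) and the Cauchy–Schwarz inequality, and the third by (A2).

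*Step 3: the weights.* Let $2\lambda>0$ be a lower bound for the eigenvalues of all the $W_n$. By (A2), those of $\hat W_n$ exceed $\lambda$ with probability tending to one. By (4.5) and (A1), $\rho=O_p(\sqrt{m/n})$ and $\rho x_*=o_p(m^{-1/2})$. So Lemma 4.1 applies with probability tending to one, and (2.2) then has exactly one solution.

By Step 2, the right side of (4.1) is $\rho\cdot o_p(m^{-1/2})=o_p(n^{-1/2})$. Using $\overline{\omega x}=0$, then (4.1), then (4.5), we get

$$
\hat\theta_n=\overline{\omega\psi}=\overline{\omega r}=\bar r+o_p(n^{-1/2})=\bar\psi-\bar\varphi+o_p(n^{-1/2}).
$$

This proves (2.3). The vector $\psi-\varphi$ has mean $\theta$ and is uncorrelated with $\varphi$, so the central limit theorem gives the stated normal limit. ∎

**Proof of Theorem 2.2.** We have

$$
\max_j\|\mathbf v_n(Z_j)\|\le x_*+\sqrt n\,\|x-\mathbf v_n\|_n=o_p\big(\sqrt{n/m}\big).
$$

So there are constants $c_n=o(\sqrt{n/m})$ such that, with probability tending to one, all $Z_j$ lie in $A_n=\{\|\mathbf v_n\|\le c_n\}$. In particular $Q(A_n)\to1$, and $\psi_n=\psi\mathbf 1_{A_n}$ tends to $\psi$ in $L_2(Q)$.

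Repeat the preceding proof with $b=W_n^{-1}\int\psi_n\mathbf v_n\,dQ$. Projections are contractions, so the conclusions of Step 1 still hold. When all $Z_j$ lie in $A_n$, the decomposition (4.6) is replaced by

$$
\overline{rx}=\Big(\overline{\psi_n\mathbf v_n}-\int\psi_n\mathbf v_n\,dQ\Big)+\overline{\psi(x-\mathbf v_n)}-(\hat W_n-W_n)b.
$$

The first term has mean squared norm at most $n^{-1}c_n^2\int\psi^2dQ=o(m^{-1})$. The second has norm at most $\|\psi\|_n\|x-\mathbf v_n\|_n$, and the third is bounded as before. Hence $\|\overline{rx}\|=o_p(m^{-1/2})$, and Step 3 is unchanged. ∎
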